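# Time Allocation as a Bandit Problem: the Minimax Regret of Online Algorithm Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm portfolio shares one machine among $K$ algorithms. Gagliolo and Schmidhuber proposed to learn the shares online, over $M$ problem instances, from the advice of $N$ time allocators. They could not carry over the regret bound for bandits with expert advice, because the loss $\min_k t_k/s_k$ is neither convex nor bounded. We determine the minimax regret of this problem. For every fixed $K\ge2$, up to factors polylogarithmic in $M$, it is
$$\mathcal L\,\min\{\sqrt{NM},\;M^{\alpha}(\log N)^{1-\alpha}\},\qquad \alpha=\frac{3K-1}{5K-1}.$$
Here $\mathcal L$ is an unknown bound on the runtime of the *fastest* algorithm on each instance. All other runtimes may be infinite. If allocators can change their shares during a run, the exponent becomes $3/5$ for every $K$. The optimal method occasionally lets algorithms continue on an instance that is already solved. We prove that this is unnecessary for two algorithms with static shares, and necessary for three or more.

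## 1 Introduction

Hard computational problems usually have several solvers, none of which is fastest on every instance. A *portfolio* [9] runs $K$ of them side by side. If algorithm $k$ needs time $t_k$ and receives a share $s_k$ of the machine, the instance is solved at time $\min_k t_k/s_k$. Good shares have to be learned, and learning also consumes machine time. Offline methods run every algorithm on a training set, which is informative but expensive. Online methods learn from runs that are needed anyway, but see only the runtime of the winner.

Gagliolo and Schmidhuber cast this trade-off as a bandit problem. A pool of $N$ *time allocators* proposes shares for each of $M$ instances, and the aim is to be almost as fast as the best allocator. Their first method [7] mixes the proposals with Exp4 [1], whose usual regret $O(\sqrt{KM\log N})$ would allow very large pools. As they explain in [8], that bound does not transfer to a non-convex, unbounded loss. Their second method [8] treats the allocators as unrelated arms. It has a regret bound, but one that is polynomial in $N$, and it did worse in their experiments.

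In this paper we find the best possible guarantee. No method attains the Exp4 bound. Logarithmic dependence on $N$ is nevertheless possible, with regret $M^\alpha(\log N)^{1-\alpha}$ and the following optimal exponents $\alpha$.

| Allocators; player | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| static; unrestricted | $5/9$ | $4/7$ | $11/19$ | $\frac{3K-1}{5K-1}$ |
| dynamic; unrestricted | $3/5$ | $3/5$ | $3/5$ | $3/5$ |
| static; stops at the first solution | $5/9$ | $3/5$ | $7/11$ | between $\frac{2K-1}{3K-1}$ and $\frac34$ |

The first row is the main result. Comparing it with the third shows that, from three algorithms on, purely online learning is polynomially worse than a combination of online learning and offline-style measurements.

Section 2 reviews related work, and Section 3 defines the game. Section 4 presents the algorithm and its regret. Section 5 gives the lower bounds and treats players that stop at the first solution. Section 6 concludes. Proofs are in the appendix.

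## 2 Related work

Earlier results can be arranged along a few distinctions.

**Selection vs. allocation.** If one algorithm is run per instance, with a timeout, the problem is a contextual bandit; see [19] for the treatment of censored runtimes. Allocation allows static shares or task-switching schedules. Optimizing either is NP-hard when $K$ is part of the input [15], and the polynomial-time online method of [17] competes with four times the best schedule. We fix $K$ and compete with the best allocator itself.

**Free vs. paid feedback.** Treating allocators as arms [8] gives regret $O(\sqrt{NM\log N})$ for bounded losses [1]. Treating shares as a Lipschitz bandit [12] of dimension $K-1$ leads to the exponent $K/(K+1)\ge2/3$. The closest work is that of Streeter, Golovin and Smith [18]. They assume a known timeout and occasionally pay to run all algorithms. By label-efficient prediction [5], this approach gives regret of order $M^{2/3}(\log N)^{1/3}$. To our knowledge, no smaller exponent was known with logarithmic dependence on $N$. For unstructured bandits with paid observations, see [16].

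**Finite vs. infinite games.** Finite partial-monitoring games only have the exponents $0,1/2,2/3,1$ [2]. Infinite games with other exponents have been constructed [13]. Time allocation supplies a natural infinite family.

Several of our tools are borrowed. Exponential weights with a ridge estimator is used for adversarial kernel bandits in [10, 20]. There the bias is offset by a bonus; we remove it with paid observations, in the manner of doubly robust estimation [6]. The dyadic factorization of box indicators is standard (see [14]). Random deadlines come from ski rental [11], and we handle the unknown scale by doubling, as in [8]. The lower bounds use the hidden-bump scheme of [1, 12]. Theorem 5 uses chaining (compare [4]) and an idea from stochastic learning of multivariate distribution functions with one-bit queries, namely estimating only heavy boxes (see [3] and its references).

The main new ingredients are the decomposition of the portfolio loss in Theorem 2, and runtime distributions that remain hard however the player interleaves or prolongs its runs.

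## 3 Time allocation as a bandit problem with expert advice

The numbers $K\ge2$, $M\ge3$ and $2\le N\le e^M$ are known. For a vector $x$, write $|x|=\sum_kx_k$. Inequalities between vectors hold in every coordinate, and $\log$ is the natural logarithm.

An *instance* is a vector $t\in(0,\infty]^K$: algorithm $k$ halts with a solution once it has received time $t_k$. Our only assumption is that $\min_kt_k\le\mathcal L$ on every instance, for an unknown constant $\mathcal L$.

A *schedule* is a nondecreasing path $x:[0,\infty)\to[0,\infty)^K$ with $|x(\tau)|=\tau$. Its *state* $x(\tau)$ lists the time given to each algorithm so far. Its loss is
$$\ell(x,t)=\inf\{\tau: x_k(\tau)\ge t_k\text{ for some }k\}.$$
A *share* is a vector $s\ge0$ with $|s|=1$. It defines the schedule $\tau s$, with loss $\ell(s,t)=\min_kt_k/s_k$.

At each of $M$ trials, every allocator $j$ announces a schedule $x_j$. *Static* allocators announce shares, and *dynamic* ones announce arbitrary schedules. This advice can depend on features of the instance. Both advice and instance can depend on all earlier trials, so allocators may themselves be learning.

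The *player* then interleaves the algorithms in any way, observing only when they halt. It must obtain a solution. It may continue afterwards, and it pays for all the time it gives to the algorithms. A *single-solution* player always stops at the first halt, as the methods of [7, 8] do.

Let $L_E$ be the player's total time and $L_j$ the total loss of the schedules announced by allocator $j$. The *regret* is $\max_j\mathbb E[L_E-L_j]$. We write
$$R_\alpha(N,M)=\min\{\sqrt{NM},\;M^\alpha(\log N)^{1-\alpha}\},\qquad \alpha_K=\frac{3K-1}{5K-1}.$$
The notation $\tilde O$ hides a factor $C_K(\log M)^{O(K)}$.

## 4 An algorithm for time allocation with unbounded runtimes

We first consider a *normalized game*, in which the time scale is known. Put
$$\sigma=\frac1{2\log M},\qquad F(b)=\frac1{1+Me^{-b/\sigma}},\qquad h(\ell)=\int_0^{\min(\ell,1)}\bigl(1-F(b)^2\bigr)\,db .$$
The function $h$ is concave, nondecreasing and 1-Lipschitz, with $h(\ell)\le\min(\ell,1)$. In this game the loss of allocator $j$ is $f_j=h(\ell(x_j,t))$. The player has two operations.

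To **play** a schedule $x$, draw a variable with distribution function $F$ and clip it to $[0,1]$. Call the result $D$. Follow $x$ until an algorithm halts or the deadline $D$ is reached. With $\ell=\ell(x,t)$, the player is charged $h(\ell)$, and can compute
$$Y=\min(\ell,D)+\sigma\,\mathbf 1[0<D<\min(\ell,1)]\in[0,2].$$
Since $\sigma F'=F(1-F)$,
$$\mathbb E\,Y=\int_0^{\min(\ell,1)}(1-F+\sigma F')=h(\ell).\tag{1}$$

To **audit** the instance, run each algorithm until it halts or has received time 1. This is charged $K$ and reveals the whole vector $f$.

Each trial consists of one play, optionally followed by an audit. Regret bounds for this game are meant to hold even if the adversary can end it after any trial.

For a positive semidefinite $N\times N$ matrix $G$, define the ellipsoid
$$\mathcal E(G)=\{f: ff^\top\preceq G\}=\{G^{1/2}\theta:\|\theta\|_2\le1\}.$$
Let $r\ge1$ and $0<\gamma\le1$. An *$(r,\gamma)$-envelope* of the advice is a sum $G=G_0+G_1$ of positive semidefinite matrices such that $f\in\mathcal E(G)$ for every instance $t$, and
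$$\operatorname{rank}G_0\le r,\qquad \max_j(G_0)_{jj}\le r,\qquad \max_j(G_1)_{jj}\le\gamma r^2 .$$

> **Algorithm 1.** A solver for the normalized game.
>
> Set $\lambda=\gamma r$ and $\eta=\gamma/(6r)$. At each trial:
> 1. Set $p_j\propto\exp(-\eta\sum\hat f_j)$, summing over earlier trials.
> 2. Compute an $(r,\gamma)$-envelope $G$. Let $\Phi=G^{1/2}$, with columns $\phi_j$. Put $\Sigma=\sum_jp_j\phi_j\phi_j^\top$ and $Q=(\Sigma+\lambda\,\mathrm{Id})^{-1}$.
> 3. Draw $I\sim p$, play $x_I$, and observe $Y$.
> 4. Draw $Z\sim\text{Bernoulli}(\gamma)$ independently. If $Z=1$, audit and compute the least-norm $\theta$ with $\Phi\theta=f$.
> 5. Set $\hat f=\Phi Q\,(Y\phi_I+Z\lambda\theta/\gamma)$.

**Theorem 1.** *If an $(r,\gamma)$-envelope is available at every trial, the regret of Algorithm 1 in the normalized game is at most*
$$\frac{6r\log N}{\gamma}+(K+3)\gamma M .$$

The next result supplies the envelopes. It takes the place of convexity.

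**Theorem 2.** *There is an explicit $\Lambda=\tilde O(1)$ with the following property. Any advice can be rounded, increasing each $f_j$ by at most $1/M$, so that:*

*(a) static advice has a $(\Lambda n^{K-1},\,n^{-2K})$-envelope for every integer $n\ge1$;*

*(b) dynamic advice has a $(\sqrt{\Lambda/\gamma},\,\gamma)$-envelope for every $\gamma\in(0,1]$.*

In case (a) the loss has a coarse part of dimension about $n^{K-1}$, which ordinary runs can estimate. The remainder has size about $1/n$ and is an average of box indicators, so rare audits suffice to correct for it.

We now return to the original game.

> **Algorithm 2.** Time allocation with unbounded runtimes.
>
> Solve the first instance with the uniform share. Let $u$ be the time taken, and start a solver for the normalized game. For each further instance:
> 1. Measure time in units of $u/\sigma$, and carry out the solver's play.
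> 2. If the instance is unsolved, *fall back* on the uniform share until it is solved.
> 3. Carry out the audit, if the solver asks for one.
> 4. If the fallback took actual time $v>u$, set $u\leftarrow2v$ and restart the solver.

**Theorem 3.** *Algorithm 2, with a solver that depends only on $K,N,M$ and the type of the allocators, has regret $\tilde O(\mathcal L\,R_\alpha(N,M))$. Here $\alpha=\alpha_K$ for static allocators and $\alpha=3/5$ for dynamic ones.*

For large pools the solver is Algorithm 1. It audits about $M^\alpha(\log N)^{1-\alpha}$ instances, which is the counterpart of the training set size in an offline method.

## 5 Lower bounds, and the value of solving an instance twice

**Theorem 4.** *In each of the following cases, for every player, even one that knows $\mathcal L$, there are $N$ allocators and a fixed sequence of instances on which the regret is at least $c_K\,\mathcal L\,R_\alpha(N,M)/\log M$, with $c_K>0$.*

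*(a) Static allocators, with $\alpha=\alpha_K$.*

*(b) Dynamic allocators, with $\alpha=3/5$.*

*(c) Static allocators and a single-solution player, with $\alpha=\frac{K+3}{K+7}$ for $K\le4$ and $\alpha=\frac{2K-1}{3K-1}$ for $K\ge4$.*

*For $N\le M$, each allocator can be taken to give the same advice at every trial.*

Theorems 3 and 4 establish the first two rows of the table. In particular, treating allocators as unrelated arms is optimal up to $N\approx M^{2\alpha-1}$, and not beyond. For two algorithms with static shares this threshold is $M^{1/9}$.

They also settle the regret against the best *fixed share* on a fixed sequence of instances. The rounding in A.2 replaces all shares by $M^{O(K)}$ of them, at the price of a factor $1+1/M$. The best share takes total time at most $KM\mathcal L$. Hence this regret is $\mathcal LM^{\alpha_K}$, up to logarithmic factors.

For $K\ge3$ the exponent in (c) is strictly larger than $\alpha_K$. The last theorem shows that it is exact for $K\le4$, and bounds the loss from stopping early for all $K$.

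**Theorem 5.** *There is a single-solution player, not knowing $\mathcal L$, with regret $\tilde O(\mathcal L\,R_\alpha(N,M))$, where:*

*(a) $\alpha=\frac{K+3}{K+7}$ for static allocators and $K\le4$;*

*(b) $\alpha=3/4$ for dynamic allocators and every $K$.*

## 6 Conclusions

We determined the minimax regret of learning to share a machine among a fixed number of algorithms. Unbounded runtimes cost only a logarithmic factor. Non-convexity is a real obstacle: it moves the exponent from $1/2$ to $(3K-1)/(5K-1)$, which is still below the $2/3$ of earlier methods.

The results have limits. The factor $(\log M)^{O(K)}$ makes the upper bounds meaningful only for small portfolios, and we do not know whether it is necessary. Preemption and bookkeeping are not charged; the latter is polynomial in $N$ and $M$ for fixed $K$. For single-solution players, the exact exponent remains open for static allocators with $K\ge5$ and for dynamic allocators.

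## Appendix

### A.1 Proof of Theorem 1

We use the standard inequality for exponential weights, which follows from $e^{-y}\le1-y+y^2$ for $y\ge-1$. If $\eta\hat f_j\ge-1$ always, then for every $j$, summing over any initial segment of trials,
$$\sum\bigl(\langle p,\hat f\rangle-\hat f_j\bigr)\le\frac{\log N}\eta+\eta\sum\langle p,\hat f^2\rangle,\tag{2}$$
where the square is taken coordinatewise. Whether a trial takes place is decided before its random choices. We may therefore take conditional expectations trial by trial, even if the game ends early.

*Mean.* By (1), $\mathbb E[Y\phi_I]=\sum_jp_jf_j\phi_j=\Sigma\theta$. Hence $\mathbb E\hat f=\Phi Q(\Sigma\theta+\lambda\theta)=f$.

*Range.* We have $\|\phi_j\|^2\le r+\gamma r^2\le2r^2$, $\|Q\|\le1/\lambda$ and $\|\theta\|\le1$. So
$$|\hat f_j|\le\frac{2(r+\gamma r^2)}{\gamma r}+\frac{\sqrt2\,r}\gamma\le\frac{6r}\gamma=\frac1\eta .$$

*Second moment.* Put $v=Y\phi_I+Z\lambda\theta/\gamma$. Then
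$$\langle p,\hat f^2\rangle=v^\top Q\Sigma Qv\le v^\top Qv\le8\,\phi_I^\top Q\phi_I+2Z\lambda/\gamma^2,$$
and the right side has mean $8\operatorname{tr}(Q\Sigma)+2r$.

Let $P=\operatorname{diag}(p)$. The matrix $\Sigma=\Phi P\Phi$ has the same eigenvalues as $P^{1/2}G_0P^{1/2}+P^{1/2}G_1P^{1/2}$. The first summand has rank at most $r$, and the second has trace at most $\gamma r^2=\lambda r$. By Weyl's inequality, the eigenvalues after the largest $\lfloor r\rfloor$ sum to at most $\lambda r$. Thus $\operatorname{tr}(Q\Sigma)\le2r$ and $\mathbb E\langle p,\hat f^2\rangle\le18r$.

By (2), the plays contribute regret at most $6r\log N/\gamma+3\gamma M$. The audits add $K\gamma M$. ∎

### A.2 Proof of Theorem 2

Put
$$m=K(M+1),\qquad \kappa=\lceil2\log_2m\rceil,\qquad \Lambda_0=(2\kappa)^{2K},\qquad \Lambda=K(K+1)(1+\log m)^2\Lambda_0.$$
Each $\mathcal E(G)$ is closed, convex and symmetric. By Cauchy–Schwarz,
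$$g_a\in\mathcal E(H_a)\text{ for }a=1,\dots,b\quad\Longrightarrow\quad\textstyle\sum_ag_a\in\mathcal E\bigl(b\sum_aH_a\bigr).\tag{3}$$

**Boxes.** Suppose each allocator is described by $K$ real statistics, each taking at most $m^2$ values over the pool. A *box* is the set of allocators whose statistics lie in $K$ given intervals. We claim that some matrix $H$, with diagonal at most $\Lambda_0$, has the indicator vector of every box in $\mathcal E(H)$.

Replace each statistic by its rank in $\{1,\dots,2^\kappa\}$. An interval is a disjoint union of at most $2\kappa$ dyadic intervals, and a point lies in $\kappa+1$ dyadic intervals. By (3) we can take $H=(2\kappa)^K\sum_B\mathbf 1_B\mathbf 1_B^\top$, summing over all products $B$ of dyadic intervals.

**Part (b).** Cut the run of each algorithm into slices of length $1/m$. Given a schedule $x$, say that slice $a\ge0$ of algorithm $k$ is released when $x_k$ first reaches $a/m$. The rounded schedule executes whole slices in order of release. By time $\ell$ at most $m\ell+K$ slices are released, and they cover $x(\ell)$. So rounding adds at most $K/m\le1/M$ to the loss.

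At a fixed time $\tau\le1$, each coordinate of a rounded schedule has at most $2(m+1)\le m^2$ possible values. Let $H_\tau$ be the box matrix for these statistics. Since
$$f_j=\int_0^1h'(\tau)\,\mathbf 1[x_j(\tau)<t]\,d\tau,\qquad 0\le h'\le1,$$
Jensen's inequality gives $ff^\top\preceq\int_0^1H_\tau\,d\tau$. Take this matrix as $G_1$, and $G_0=0$.

**Part (a).** Round a share $s$ to a share $s'$ with integer $ms'_k\ge\lfloor(m-K)s_k\rfloor+1$. Then $s'\ge sM/(M+1)$, so $\ell$ grows by a factor of at most $1+1/M$. By concavity, $h(\ell)$ grows by at most $1/M$. From now on all shares are rounded, and we view vectors in $\mathbb R^N$ as functions of the share.

*Reduction.* Define
$$\psi_t(s)=\min(1,\ell(s,t))=\int_0^1\prod_k\mathbf 1[\tau s_k<t_k]\,d\tau .$$
By concavity, $h(\ell)=\int\min(\ell,b)\,\mu(db)$ for a measure $\mu$ on $(0,1]$ of mass $h'(0)\le1$. Also $\min(\ell(s,t),b)=b\,\psi_{t/b}(s)$. So it suffices to find an ellipsoid containing every $\psi_t$.

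Replacing $t_k$ by $\min(t_k,1)$ leaves $\psi_t$ unchanged. Moreover $\ell(s,t)\le\sum_ks_k(t_k/s_k)=|t|$, so $\psi_t=|t|\,\psi_{t/|t|}$ when $|t|<1$. We may therefore assume $t\in(0,1]^K$ and $|t|\ge1$.

Choose $0=b_0<b_1<\dots<b_n=1$ so that each interval $[b_{a-1},b_a]$ has mass $w=(1+\log m)/n$ under the measure $\min(m,1/b)\,db$. Let $\bar t$ be $t$ rounded up to the grid $\{b_1,\dots,b_n\}^K$.

*The coarse part.* There are $n^K$ grid points, but the relevant functions $\psi_{\bar t}$ span only $O(n^{K-1})$ dimensions. Indeed, for $\tau<1$ we have $|\tau s|<|\bar t|$, so
$$\prod_k\bigl(1-\mathbf 1[\tau s_k<\bar t_k]\bigr)=0 .$$
Expanding and integrating over $\tau$ gives
$$\psi_{\bar t}=\sum_{A\subsetneq\{1,\dots,K\}}(-1)^{K-1-|A|}\,\psi_{\bar t^A},$$
where $\bar t^A$ agrees with $\bar t$ on $A$ and equals 1 elsewhere. Let $\mathcal V$ be the set of grid points with some coordinate equal to 1. It contains every $\bar t^A$ and has at most $Kn^{K-1}$ elements. By convexity and symmetry,
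$$\psi_{\bar t}\in\mathcal E\Bigl(4^K\sum_{v\in\mathcal V}\psi_v\psi_v^\top\Bigr).$$

*The fine part.* Raise the coordinates from $t$ to $\bar t$ one at a time. This gives $\psi_{\bar t}-\psi_t=\sum_kg_k$, where, for suitable $t'_l\in\{t_l,\bar t_l\}$,
$$g_k(s)=\int_0^1\mathbf 1[t_k\le\tau s_k<\bar t_k]\prod_{l\ne k}\mathbf 1[\tau s_l<t'_l]\,d\tau
=\int_{t_k}^{\bar t_k}\frac{\mathbf 1[b<s_k]}{s_k}\prod_{l\ne k}\mathbf 1\Bigl[\frac{s_l}{s_k}<\frac{t'_l}b\Bigr]db .$$
Because $1/s_k\le m$,
$$\frac{\mathbf 1[b<s_k]}{s_k}=\int_0^{\min(m,1/b)}\mathbf 1[y<1/s_k<1/b]\,dy .$$
So $g_k$ is an integral, of total weight at most $w$, of box indicators in the statistics $1/s_k$ and $s_l/s_k$ for $l\ne k$. Each statistic takes at most $m^2$ values. If $H_k$ is their box matrix, then $g_k\in\mathcal E(w^2H_k)$.

By (3), $\psi_t\in\mathcal E(G_0+G_1)$ with
$$G_0=(K+1)4^K\sum_{v\in\mathcal V}\psi_v\psi_v^\top,\qquad G_1=(K+1)w^2\sum_kH_k .$$
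The rank and diagonal of $G_0$ are at most $r=\Lambda n^{K-1}$. The diagonal of $G_1$ is at most $\Lambda/n^2\le n^{-2K}r^2$. ∎

### A.3 Proof of Theorem 3

Suppose the solver has regret $R$ in the normalized game. We show that Algorithm 2 has regret at most
$$3K\mathcal L+8K\mathcal L\,(R+1)\log M.\tag{4}$$

The uniform share solves any instance within time $K\mathcal L$, from any state. So $u\le2K\mathcal L$ always. As $u$ at least doubles at each restart, its successive values sum to at most $4K\mathcal L$. The fallbacks that cause restarts therefore take at most $2K\mathcal L$ in total. The first instance takes at most $K\mathcal L$.

For the remaining time, count every fallback as lasting $u$, which is $\sigma$ in normalized units. A play and its fallback then take
$$\min(\ell,D)+\sigma\mathbf 1[D<\ell]\le Y+\sigma\mathbf 1[D\in\{0,1\}].$$
The mean is at most $h(\ell)+2\sigma/(M+1)\le h(\ell)+1/M$. An audit takes no more than its charge, and $f_j$ is at most the true normalized loss of allocator $j$. So, conditionally on the history at its start, each period between restarts contributes expected regret at most $(u/\sigma)(R+1)$. Summing over periods gives (4).

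It remains to bound $R$. Rounding the advice adds at most 1 to it.

- For static allocators, apply Theorems 1 and 2(a) with $n=\lceil(M/\log N)^{1/(5K-1)}\rceil$. Then
$$R\le1+6\Lambda n^{3K-1}\log N+(K+3)Mn^{-2K}=\tilde O\bigl(M^{\alpha_K}(\log N)^{1-\alpha_K}\bigr).$$
- For dynamic allocators, apply Theorems 1 and 2(b) with $\gamma=(\log N/M)^{2/5}$. Then $R=\tilde O(M^{3/5}(\log N)^{2/5})$.
- If $\sqrt{NM}$ is the smaller term of $R_\alpha$, then $N\le M$. Use instead the Exp3 estimate $\hat f_j=Y\mathbf 1[I=j]/p_j$, without audits. Here $\mathbb E\langle p,\hat f^2\rangle\le4N$, and (2) with the best $\eta$ gives $R\le4\sqrt{NM\log N}$. ∎

### A.4 Proof of Theorem 4

By scaling, take $\mathcal L=1$. The constants $c,C>0$ depend only on $K$ and may change from line to line. In case (b) we take $K=2$, since further algorithms can be given infinite runtimes. Put $d=K-1$ and $\partial_A=\prod_{k\in A}(-\partial/\partial x_k)$.

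**Step 1: runtime distributions.** If $t$ has survival function $S(x)=\Pr(t>x)$, a schedule $x$ has expected loss $\int_0^\infty S(x(\tau))\,d\tau$. The uniform law on $\{t>0,\ |t|<1\}$ has $\bar S(x)=(1-|x|)_+^K$. Under it, all schedules have expected loss $1/(K+1)$.

Let $E$ be smooth, vanish near 0 and for $|x|\ge7/8$, and have all $|\partial_AE|$ below a small constant. Then $S=\bar S+E$ is the survival function of the density $\partial_{\{1,\dots,K\}}S$ on the same simplex, and
$$c\le\partial_AS(x)\le C\qquad\text{for all }A\text{ and all }|x|\le7/8.\tag{5}$$

Fix a nonzero smooth $g$ with values in $[0,1]$ and support in $[1/4,3/4]$. Fix a smooth $\varphi$ with values in $[0,1]$, support inside $(-1/2,1/2)$, and $\varphi=1$ on $[-1/4,1/4]$. Let $n\ge2$. For $j\in\{n+1,\dots,2n\}^d$, put
$$\Delta_j(x)=g(|x|)\prod_{k\le d}\varphi\bigl(nz_k(x)-j_k\bigr),\qquad S_j=S_0-\epsilon\Delta_j .$$
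The map $z$, the function $S_0$ and the allocators are as follows, with $a>0$ a small constant.

*Static cases.* Let $z_k=x_k/x_K$. Allocator $j$ always proposes the share proportional to $(j/n,1)$. All $\Delta_j$ are supported in the compact set
$$\Omega=\{1/4\le|x|\le3/4,\ z\in[1,3]^d\}.$$
Fix a smooth $\chi\ge0$, compactly supported in $\{x>0,\ |x|<7/8\}$ and equal to 1 on a neighbourhood of $\Omega$. Put
$$S_0=\bar S+\frac{a\,\chi}{n^2}\sum_{k\le d}\sin^2(\pi nz_k).$$
Each sine depends on only two variables, so $\partial_A$ differentiates it at most twice. Thus $|\partial_A(S_0-\bar S)|\le Ca$. The expected loss of a schedule $x$ exceeds $1/(K+1)$ by
$$e(x)=\frac a{n^2}\int\chi(x(\tau))\sum_{k\le d}\sin^2\bigl(\pi nz_k(x(\tau))\bigr)\,d\tau .$$

*Dynamic case.* Let $z_1=16x_1$. Allocator $j$ runs algorithm 1 for time $j/(16n)\le1/8$, and then algorithm 2. On the support of $\Delta_j$ we have $x_2\ge1/16$. Fix a smooth $\beta\ge0$, compactly supported in $(0,7/8)$ and equal to 1 on $[1/32,3/4]$. Put
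$$S_0=\bar S+a\bigl(\beta'(|x|)x_2^2+2\beta(|x|)x_2\bigr).$$
Integrating by parts and using $\dot x_1+\dot x_2=1$, the excess loss is
$$e(x)=2a\int\beta(\tau)\,x_2(\tau)\,\dot x_1(\tau)\,d\tau .$$

In all cases $e\ge0$, with equality for every allocator. The $\Delta_j$ have disjoint supports, and $\Delta_j$ equals $g(\tau)$ along the schedule of allocator $j$. Finally $|\partial_A\Delta_j|\le Cn^{|A|}$, so $S_j$ is a valid survival function satisfying (5) when $\epsilon\le cn^{-K}$.

**Step 2: what one trial reveals.** Fix the player's random seed and past observations. We may assume that it gives no time to halted algorithms. Let $x$ be the schedule it follows until the first halt, and $\xi$ the state at that halt. Let $\zeta$ be the final state and $A$ the final set of halted algorithms. Under $S_0$, the expected regret of the trial is
$$\rho=e(x)+\mathbb E_0\bigl[|\zeta|-|\xi|\bigr].$$

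The player's run is unchanged if the runtimes outside $A$ are set to $\infty$. So everything it sees, including $\zeta$, is a function of $(A,t_A)$. For each $A$, let $\mathcal D_A$ be the set of $t_A$ for which the run on $(t_A,\infty)$ ends with halted set $A$. The halted set equals $A$ exactly when $t_A\in\mathcal D_A$ and $t_k>\zeta_k(A,t_A)$ for all $k\notin A$. By Fubini's theorem, $(A,t_A)$ has density $\partial_AS(\zeta)$ on $\mathcal D_A$.

The likelihood ratio of $S_j$ to $S_0$ is therefore $1-\epsilon\,\partial_A\Delta_j(\zeta)/\partial_AS_0(\zeta)$. It has mean 1, and it lies in $[1/2,3/2]$ when $\epsilon\le cn^{-K}$. Let $\mathrm{KL}_j$ be the mean of its negative logarithm under $S_0$. From (5) and $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$,
$$\sum_j\mathrm{KL}_j\le C\epsilon^2\,\mathbb E_0\sum_j\bigl(\partial_A\Delta_j(\zeta)\bigr)^2.\tag{6}$$

Next we show that seeing a second halt costs time. Given a first halt by algorithm $k$, the player follows a deterministic path $y$ until it stops or sees another halt. The probability of reaching $y$ without one is proportional to $\partial_{\{k\}}S_0(y)$. The hazard rate is thus $\sum_{l\ne k}\dot y_l\,\partial_{\{k,l\}}S_0/\partial_{\{k\}}S_0$, which by (5) is at most $C$ while $|y|\le3/4$. Hence
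$$\Pr\nolimits_0\bigl(|A|\ge2,\ |\zeta|\le3/4\bigr)\le C\,\mathbb E_0\bigl[|\zeta|-|\xi|\bigr]\le C\rho.\tag{7}$$

**Step 3: information costs regret.** We claim that
$$\sum_j\mathrm{KL}_j\le C\epsilon^2(1+n^q\rho),\tag{8}$$
with $q=2K$ in case (a), $q=2$ in case (b), and $q=\max(4,K)$ in case (c).

*Static cases.* Define
$$W=\{x\in\Omega:\operatorname{dist}_\infty(nz,\mathbb Z^d)\ge1/4\},\qquad W'=\{x:\chi(x)=1,\ \operatorname{dist}_\infty(nz,\mathbb Z^d)\ge1/8\}.$$
Outside $W$, each $\Delta_j$ is locally equal to 0 or to $g(|x|)$, so $|\partial_A\Delta_j|\le C$ there.

The schedule $x$ spends time at most $Cn^2e(x)$ in $W'$, and the time of the first halt has density at most $C$. So $\Pr_0(\xi\in W')\le Cn^2\rho$. The map $z$ is Lipschitz near $\Omega$. Hence $\zeta\in W$ implies that $\xi\in W'$ or $|\zeta|-|\xi|\ge c/n$. By Markov's inequality, $\Pr_0(\zeta\in W)\le Cn^2\rho$.

Since the supports are disjoint, the expectation in (6) is at most
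$$C+Cn^2\Pr\nolimits_0(\zeta\in W)+Cn^{2K}\Pr\nolimits_0\bigl(|A|\ge2,\ |\zeta|\le3/4\bigr).$$
With (7), this proves (8) in case (a). In case (c) the last probability is zero, which proves (8) there too.

*Dynamic case.* Here $|\partial_A\Delta_j|\le C$ if $1\notin A$, and $|\partial_A\Delta_j|\le Cn$ otherwise. So it suffices to show that the event $\{1\in A,\ \zeta_2\ge1/16,\ |\zeta|\le3/4\}$ has probability at most $C\rho$. On this event, one of three things happens:

- Both algorithms halt. This is covered by (7).
- $|\zeta|-|\xi|\ge1/32$. This is covered by Markov's inequality.
- Algorithm 1 halts first, with $\xi_2\ge1/32$ and $|\xi|\le3/4$. This has probability
$$\int_0^{3/4}\mathbf 1[x_2\ge1/32]\,\partial_{\{1\}}S_0\;\dot x_1\,d\tau\le Ce(x).$$

**Step 4: the whole game.** Let $\alpha=(d+q)/(d+2q)$. In each of the three cases this is the exponent in the theorem. Choose
$$n=\lceil M^{1/(d+2q)}\rceil+1,\qquad N_0=\min(N,n^d),\qquad \epsilon=b\sqrt{N_0/M},$$
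with $b$ a small constant. Then $\epsilon n^q\le Cb$, and since $q\ge K$, the $S_j$ are valid. Keep $N_0\ge2$ of the allocators, and fill the pool with copies.

Let $P_j$ be the law of the player's seed and observations when the instances are drawn independently from $S_j$. Let $R_0$ be the total regret under $P_0$, and suppose that $R_0\le\epsilon M$. By the chain rule and (8), for $b$ small,
$$\frac1{N_0}\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{C\epsilon^2(M+n^qR_0)}{N_0}\le Cb^2\le\frac18 .$$

Let $x^{(i)}$ be the schedule followed until the first halt in trial $i$, and put
$$y_j=\frac1{M\|g\|_1}\sum_i\int\Delta_j(x^{(i)}(\tau))\,d\tau .$$
Then $y_j\ge0$ and $\sum_jy_j\le1$. By Pinsker's and Jensen's inequalities, the average of $\mathbb E_jy_j$ is at most $1/N_0+1/4\le3/4$. Since $e\ge0$, the regret against allocator $j$ under $P_j$ is at least $\epsilon M\|g\|_1(1-\mathbb E_jy_j)\ge0$.

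Now draw the distribution at random: $S_0$ with probability $1/2$, and otherwise a uniformly chosen $S_j$. Whether or not $R_0\le\epsilon M$, the expected regret against the best allocator for the drawn distribution is at least
$$c\,\epsilon M\ge c\min\{\sqrt{NM},\,M^\alpha\}.\tag{9}$$
This argument works for every horizon $M\ge1$, and it gives the claimed bound when $N\le M$.

**Step 5: large pools.** If $N>M$, split the trials into $B=\lfloor\log N/\log M\rfloor\le M$ blocks, each of length at least $M/(2B)$. In each block use an independent copy of the construction, with at most $M$ schedules. Take as allocators all ways of choosing one schedule per block; there are at most $M^B\le N$. Earlier blocks act only as private randomness for the player. By (9), the expected regret is at least
$$cB(M/B)^\alpha\ge cM^\alpha(\log N)^{1-\alpha}/\log M.$$

In Steps 4 and 5 the random instances do not depend on the player's actions, so some fixed sequence attains the bound. ∎

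### A.5 Proof of Theorem 5

By (4), it suffices to give solvers for the normalized game that never audit. The term $\sqrt{NM}$ was obtained without audits in A.3. Both solvers below use exponential weights $p$ and the rounded advice of A.2.

**Part (a).** Let $d=K-1$. For $u\in\mathbb R^d$, put $u_K=0$ and define
$$s_k(u)=\frac{e^{u_k}}{\sum_le^{u_l}},\qquad y_k(u)=\frac1{s_k(u)}=\sum_le^{u_l-u_k},\qquad \Psi(u)=h\bigl(\min_kt_ky_k(u)\bigr).$$
The advice corresponds to points of $[-U,U]^d$, where $U=\lceil\log m\rceil$. We need two facts.

*Centred perturbations are cheap.* Let $\omega$ be random, with mean zero and $\|\omega\|_\infty\le\delta\le1$. Hoeffding's lemma gives $\mathbb Ey_k(u+\omega)\le e^{2\delta^2}y_k(u)$. The function $y\mapsto h(\min_kt_ky_k)$ is concave, nondecreasing and zero at 0. Therefore
$$\mathbb E\Psi(u+\omega)\le e^{2\delta^2}\Psi(u)\le\Psi(u)+7\delta^2.\tag{10}$$

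*The winner reveals a derivative.* To *probe* a segment from $u$ to $u'$, play $s(z)$ at a uniform point $z$ on it. If algorithm $k$ halts at time $\ell<D$, put
$$X=(1+F(\ell))\,\ell\,\langle\nabla\log y_k(z),\,u'-u\rangle .$$
Otherwise put $X=0$. Then $|X|\le4\|u'-u\|_\infty$. Since $\Pr(D>\ell)(1+F(\ell))=h'(\ell)$, the mean of $X$ given $z$ is almost everywhere the derivative of $\Psi$ along the segment. So $\mathbb EX=\Psi(u')-\Psi(u)$.

*Sampling.* Fix an integer $J\ge1$, and put $\epsilon=16^{-J}$ and $V=J(2U+1)^d2^{Jd}$. Round each allocator's point at random, without bias, to neighbouring points of the lattice $4^{-J}\mathbb Z^d$. Let $\mu$ be the law of the rounded point of an allocator drawn from $p$.

A *cell* is a half-open dyadic cube of side $2^{-J}$. A *node* of level $a\in\{J+1,\dots,2J\}$ is such a cube of side $2^{-a}$. We consider only cells and nodes of positive $\mu$-mass. The segment of a node runs from the lowest corner of its parent cube to its own lowest corner.

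With probability $\epsilon$, choose a cell $\mathcal C$ and a level uniformly, draw $u\sim\mu(\cdot\mid\mathcal C)$, and probe the node of that level containing $u$. Otherwise draw $u\sim\mu$ and, with $\gamma_a=\epsilon4^a/8$, do one of the following:

- for each level $a$, with probability $\gamma_a$, probe the level-$a$ node containing $u$;
- for each level $a$, with probability $\gamma_a$, draw $z$ as for that probe, play $s(2u-z)$, and discard the result;
- with the remaining probability, at least $2/3$, play $s(u)$ *directly* and observe $Y$.

The first two moves together form a centred perturbation of size at most $2^{1-a}$. By (10), the expected charge is at most $\mathbb E_\mu\Psi+O(J\epsilon)$.

Let $\pi_{\mathcal C}$ be the probability of a direct play in cell $\mathcal C$. Let $\pi_B$ be the probability of probing the level-$a$ node $B\subset\mathcal C$. Then
$$\pi_{\mathcal C}\ge\mu(\mathcal C)/2,\qquad \pi_B\ge\max\{\gamma_a\mu(B)/2,\ \epsilon\mu(B\mid\mathcal C)/V\}.$$

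*Estimates.* For lattice points $v\in\mathcal C$, set
$$\hat\Psi(v)=\begin{cases}Y/\pi_{\mathcal C}&\text{after a direct play in }\mathcal C,\\[2pt] \bigl(\mathbf 1[v\in B]-\mu(B\mid\mathcal C)\bigr)(X+4\cdot2^{-a})/\pi_B&\text{after a probe of }B\subset\mathcal C,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Direct plays contribute $\mathbb E_\mu[\Psi\mid\mathcal C]$ to the mean. In the contribution of the probes, the shifts $4\cdot2^{-a}$ cancel within each level, and the increments telescope to $\Psi(v)-\mathbb E_\mu[\Psi\mid\mathcal C]$. So $\hat\Psi$ is unbiased on the support of $\mu$.

Since $0\le X+4\cdot2^{-a}\le8\cdot2^{-a}\le2$, we have $\hat\Psi\ge-2V/\epsilon$. There are at most $(2U+1)^d2^{ad}$ cubes of side $2^{-a}$, and $d\le4$. Therefore
$$\mathbb E\sum_v\mu(v)\hat\Psi(v)^2\le\sum_{\mathcal C}\frac{4\mu(\mathcal C)}{\pi_{\mathcal C}}+\sum_B\frac{64\cdot4^{-a}\mu(B)}{\pi_B}=O\Bigl((2U+1)^d\sum_{a=J}^{2J}2^{ad}\,16^{J-a}\Bigr)=O(V).$$

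Let $\hat f_j$ be the average of $\hat\Psi$ over the random rounding of allocator $j$. By (10), $\mathbb E\hat f_j\le f_j+7\epsilon$. Also $\mathbb E\langle p,\hat f\rangle=\mathbb E_\mu\Psi$, and Jensen's inequality gives $\mathbb E\langle p,\hat f^2\rangle=O(V)$. With $\eta=\epsilon/(2V)$, inequality (2) yields regret
$$\tilde O\bigl(2^{J(d+4)}\log N+16^{-J}M\bigr).$$
Taking the least $J\ge1$ with $2^{J(d+8)}\ge M/\log N$ gives the exponent $\frac{d+4}{d+8}=\frac{K+3}{K+7}$.

**Part (b).** A *test* at $y\in[0,1]^K$ gives time $y_k$ to each algorithm $k$, stopping at the first halt. It reveals $\mathbf 1[y<t]$. The proof of (4) is unchanged if a trial may consist of a test, charged $K+1$, in place of a play.

For $\tau<1$ put $X_j(\tau)=\lfloor mx_j(\tau)\rfloor$, and put $T=\min(\lceil mt\rceil,m)$, coordinatewise. Rounded schedules execute whole slices, so
$$f'_j:=\int_0^1h'(\tau)\,\mathbf 1[X_j(\tau)<T]\,d\tau\in[f_j,\ f_j+1/m].$$

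Let $B$ range over products of $K$ dyadic intervals of $\{0,\dots,2^\kappa-1\}$, each with at least two points. Let $B^-$ and $B^+$ be the products of their lower and upper halves. Every point lies in $H=\kappa^K$ such boxes, and
$$\mathbf 1[X<T]=\sum_B\mathbf 1[X\in B^-]\,\mathbf 1[T\in B^+].$$
Hence
$$f'_j=\sum_Ba_{jB}\,\mathbf 1[T\in B^+],\qquad a_{jB}=\int_0^1h'(\tau)\,\mathbf 1[X_j(\tau)\in B^-]\,d\tau\in[0,1].$$
Put $\mu_B=\sum_jp_ja_{jB}$, so that $\sum_B\mu_B\le H$. Call $B$ *heavy* if $\mu_B\ge\gamma$.

By inclusion–exclusion, $\mathbf 1[T\in B^+]$ is a sum of at most $2^K$ terms $\pm\mathbf 1[v<T]$, with $v\in\{0,\dots,m-1\}^K$. A test at $v/m$ reveals such a term. The heavy boxes have $\nu\le2^KH/\gamma$ terms in total.

With probability $\gamma$, provided $\nu>0$, test one of these terms chosen uniformly, and set $\hat f_j=\pm a_{jB}\mathbf 1[v<T]\,\nu/\gamma$. Otherwise play the schedule of an allocator drawn from $p$, and set $\hat f=0$.

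The mean of $\hat f_j$ is the part of $f'_j$ that comes from heavy boxes. So $\mathbb E\hat f_j\le f'_j$. As $T$ lies in at most $H$ boxes, $\langle p,f'-\mathbb E\hat f\rangle\le H\gamma$. Moreover
$$|\hat f_j|\le\frac{2^KH}{\gamma^2},\qquad \mathbb E\langle p,\hat f^2\rangle\le\frac\nu\gamma\,2^K\sum_B\mu_B\le\frac{4^KH^2}{\gamma^2}.$$
With $\eta=\gamma^3/(2^KH)$, inequality (2) gives regret $\tilde O(\gamma^{-3}\log N+\gamma M)$, including the charges for tests. Take $\gamma=(\log N/M)^{1/4}$. ∎
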